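\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs of the Optimal Local Regret Bounds for\\ Online Non-Convex Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Wang and Chen determined the optimal local regret of online bilevel optimization with a strongly convex inner problem. It is of order $1+V_T$ in the standard setting and of order $T/W^2$ after window averaging. We give short, self-contained proofs of both results, for the same algorithms and including the iteration counts. The proofs follow a single scalar, a weighted sum of the two residuals that the algorithms already compute. This scalar bounds the hypergradient error, contracts under the inner updates, and moves by $O(1/W)$ when the window advances. The argument also makes the iteration count for the standard regret logarithmic in the inner path length. For the window-averaged regret it gives a scale-invariant step-size condition. The original condition needs a normalization, and an example shows that one is indispensable.
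\end{abstract}

\section{Introduction}

In online bilevel optimization (OBO), a learner chooses $x_t$ in a closed convex set $\X\subseteq\mathbb R^{d_1}$ and is then shown the problem
\begin{equation}\label{eq:obo}
\min_{x\in\X}F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x)=\operatorname*{argmin}_{y\in\mathbb R^{d_2}}g_t(x,y).
\end{equation}
Here $g_t$ is strongly convex in $y$, while $f_t$ need not be convex. Local regret measures how far the points $x_1,\dots,x_T$ are from stationarity.

The main result of Jia, Wang and Chen \cite{jwc} has two parts. Their algorithm AOBO has standard local regret $O(1+V_T)$, where $V_T$ is the variation of the $F_t$ \cite[Theorem 3.1]{jwc}. Their algorithm WOBO has window-averaged local regret $O(T/W^2)$ and uses $O(WT)$ iterations, where $W$ is the total weight of the window \cite[Theorem 4.2]{jwc}. Both rates come with matching lower bounds. We know of no other proof of these theorems.

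The original analysis follows the distances from the iterates to the solutions of the inner problem and of an auxiliary linear system. These solutions move with the iterates and with the window, and each movement needs a sensitivity estimate. For WOBO, two coupled recursions are then unrolled into four summed inequalities, two for distances and two for the residuals in the stopping test.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs of the two upper bounds.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \cite{jwc} & This paper\\ \hline\hline
Hypergradient error & perturbation of inverse Hessians & triangle inequality (Lemma \ref{lem:cert})\\ \hline
Descent of $F_t$ & quoted Lipschitz bound for $\nabla F_t$ & one Taylor expansion (Lemma \ref{lem:desc})\\ \hline
WOBO loop & two recursions, four summed bounds & one scalar inequality (Lemma \ref{lem:sweep})\\ \hline
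Moving the window & drift of two solution maps & linearity (Lemma \ref{lem:window})\\ \hline
Lemmas used & thirteen, three of them quoted & four, all proved here\\ \hline
\end{tabular}
\end{table}

We work with the residuals throughout (Table \ref{tab}). They are explicit expressions, linear in $(f_t,g_t)$, and a gradient step multiplies its own residual by a matrix of norm less than one. We never estimate how the solution of the linear system moves.

For the standard regret, we also avoid proving that $\nabla F_t$ is Lipschitz. A Lagrangian with a frozen multiplier agrees with $F_t$ on the graph of $y_t^*$, and expanding it gives the descent inequality directly. For the window-averaged regret, one potential decreases by $\Omega(1/W^2)$ after each failed stopping test and increases by $O(1/W)$ between rounds, which gives $O(WT)$ iterations. We include the lower bounds for completeness. The additional results of \cite{jwc} on single-loop variants and on earlier algorithms are not treated.

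\subsection{Related Work}

\textbf{Bilevel Optimization.} Analyses of hypergradient methods usually start from the smoothness lemma of Ghadimi and Wang \cite{gw} and track distances to the inner and adjoint solutions \cite{dagreou,dizon,zhou}. Dagr\'eou et al.\ \cite{dagreou} exploit the linearity of the update directions in the data. Zhou et al.\ \cite{zhou} combine unsquared distances and square only at the end, and we treat residuals in the same way. Lemma \ref{lem:cert} is an a posteriori bound of the kind proved by Ehrhardt and Roberts \cite{er}. Freezing the multiplier is the classical adjoint method, as in C\'ea \cite{cea}. Merit functions containing residuals appear in the one-shot methods of Hamdi and Griewank \cite{hg} and, for bilevel problems, in Dong et al.\ \cite{dong}. Comparing an inexact projected step with the exact one is standard; see Reddi et al.\ \cite{reddi}. Our contribution is to combine these devices so that the same scalar serves at every stage of the online analysis.

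\medskip\noindent
\textbf{Online Bilevel Optimization.} Earlier regret bounds for OBO \cite{tarz,lin,bohne} depend on the drift of $y_t^*$, a dependence that \cite{jwc} removes. The outline of the window argument, in \cite{jwc} and here, is that of Hazan, Singh and Zhang \cite{hsz} for single-level problems: solve each averaged problem to accuracy $1/W$ and charge the iterations to the decrease of the objective. The single-level rate $1+V_T$, and the construction behind the lower bounds, come from Guan, Zhou and Liang \cite{guan}. None of the cited results is used in our proofs.

\section{Preliminaries}

\subsection{Notations and Assumptions}

Norms are Euclidean or spectral, and $\Proj$ denotes Euclidean projection. The assumptions are those of \cite{jwc}, with $\mu=\mu_g$ and $L=L_{g,1}$. They hold for all time indices, and the last one is needed only in Section \ref{sec:win}.

\begin{assumption}\label{a1}
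The function $g_t(x,\cdot)$ is $\mu$-strongly convex for each $x\in\X$.
\end{assumption}
\begin{assumption}\label{a2}
On $\X\times\mathbb R^{d_2}$, the maps $f_t$, $\nabla f_t$ and $\nabla_yg_t$ are Lipschitz with positive constants $L_{f,0}$, $L_{f,1}$ and $L$. Both $\nabla^2_{xy}g_t$ and $\nabla^2_{yy}g_t$ are $L_{g,2}$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a3}
$|F_t(x)|\le Q$ for all $x\in\X$.
\end{assumption}
\begin{assumption}\label{a4}
$\|y_s^*(x)-y_t^*(x)\|\le D$ for all $x\in\X$.
\end{assumption}

The algorithms start from any $x_1\in\X$ and $y_1,v_1\in\mathbb R^{d_2}$. Put
\[
\kappa=L/\mu,\qquad R=L_{f,0}/\mu,\qquad \bar R=\max\{R,\|v_1\|\},\qquad \ell=2(L_{f,1}+RL_{g,2}).
\]
In this notation the constants of \cite{jwc} are
\[
L_F=\frac{\ell(1+\kappa)^2}{2},\qquad L_v=\frac{\ell}{2\mu},\qquad
\kappa_F=\frac{(2+16\kappa^2)L_{f,1}^2+(4+16\kappa^2)R^2L_{g,2}^2}{\mu^2}.
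\]
Implied constants may depend on the constants in the assumptions, the step sizes, $\|v_1\|$ and $\|y_1-y_1^*(x_1)\|$. For WOBO they may also depend on the tolerance $\delta$. They never depend on $T$ or on the window.

\subsection{Online Bilevel Optimization}

For a step size $\gamma>0$, the gradient mapping is $\G(x,u)=(x-\Proj_\X(x-\gamma u))/\gamma$. For $x\in\X$ it is $1$-Lipschitz in $u$ and vanishes at $u=0$. The standard local regret and the two variation measures are
\begin{gather*}
\Reg(T)=\sum_{t=1}^T\|\G(x_t,\nabla F_t(x_t))\|^2,\\
V_T=\sum_{t=2}^T\sup_{x\in\X}|F_t(x)-F_{t-1}(x)|,\qquad
H_{2,T}=\sum_{t=2}^T\sup_{x\in\X}\|y_t^*(x)-y_{t-1}^*(x)\|^2.
\end{gather*}

\subsection{Hypergradients and Residuals}

Fix a pair $(f,g)$ satisfying Assumptions \ref{a1} and \ref{a2}. Write $A=\nabla^2_{yy}g$ and $B=\nabla^2_{xy}g$. At a point $z=(x,y,v)$ define
\[
p=\nabla_yg(x,y),\qquad q=A(x,y)v-\nabla_yf(x,y),\qquad h=\nabla_xf(x,y)-B(x,y)v.
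\]
Thus $p$ and $q$ are the residuals of the inner problem and of the linear system, and $h$ is the approximate hypergradient. A subscript $t$ refers to the pair $(f_t,g_t)$. Three facts can be read off from the assumptions.
\begin{itemize}
\item[(F1)] $\mu I\preceq A\preceq LI$ and $\|B\|\le L$. Hence $\|h\|,\|q\|\le L_{f,0}+L\|v\|$, and the unique zero of $q(x,y,\cdot)$ has norm at most $R$.
\item[(F2)] $p$ is $L$-Lipschitz, and $\mu\|y-y'\|\le\|p(x,y)-p(x,y')\|$.
\item[(F3)] For fixed $v$ with $\|v\|\le2R$, each of $h$ and $q$ is $\ell$-Lipschitz in $(x,y)$.
\end{itemize}
Let $v^*(x)$ be the zero of $q(x,y^*(x),\cdot)$. The hypergradient is $\nabla F(x)=h(x,y^*(x),v^*(x))$; inequality \eqref{eq:taylor} below also verifies this familiar formula. The scalar that we follow is
\begin{equation}\label{eq:r}
r(z)=\kappa\Big(\frac{2\ell}{\mu}\|p\|+\|q\|\Big).
\end{equation}

The lower bounds apply to the following class, which contains that of \cite[Definition 2.5]{jwc}.

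\begin{definition}[Hypergradient-based algorithms]\label{def:class}
An algorithm is \emph{hypergradient-based} if each $x_t$ lies in the span of the vectors $\nabla_xf_s(x,y)$ and $\nabla^2_{xy}g_s(x,y)v$, where $1\le s<t$ and $x,y,v$ are arbitrary. In particular $x_1=0$.
\end{definition}

\section{Online Bilevel Optimization with Standard Local Regret}\label{sec:std}

In each round, AOBO solves the inner problem to a prescribed tolerance, takes $M$ steps on the linear system, and takes one outer step. Let $\mathcal V=\{v:\|v\|\le R\}$, and let $\I_T$ be the total number of $y$-steps.

\begin{algorithm}[ht]
\caption{AOBO \cite{jwc}}\label{alg:a}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Play $(x_t,y_t)$ and observe $(f_t,g_t)$.
\STATE Starting at $y_t$, apply $y\leftarrow y-\alpha p_t(x_t,y)$ while $\|p_t(x_t,y)\|>\delta$. Call the result $y_{t+1}$.
\STATE Starting at $v_t$, apply $v\leftarrow\Proj_{\mathcal V}(v-\beta q_t(x_t,y_{t+1},v))$ $M$ times. Call the result $v_{t+1}$.
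\STATE Set $x_{t+1}=\Proj_\X(x_t-\gamma h_t(x_t,y_{t+1},v_{t+1}))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:a}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $\delta>0$, $0<\alpha,\beta\le1/L$, $0<\gamma\le1/(2L_F)$ and $(1-\beta\mu)^M\le1/T$. Then Algorithm \ref{alg:a} satisfies
\begin{align*}
\Reg(T)&\le\frac{4Q+2V_T}{\gamma}+\frac{8\kappa^2\ell^2}{\mu^2}\delta^2T+\frac{8L^2\bar R^2}{T}=O(1+\delta^2T+V_T),\\
\I_T&=O\big(T\log(2+\delta^{-1})+T\log(1+H_{2,T}/T)\big).
\end{align*}
\end{theorem}

With $\delta=T^{-1/2}$ the regret is $O(1+V_T)$, and this order cannot be improved. Put $c_0=\min\{Q,L_{f,0},L_{f,1}\}$.

\begin{theorem}\label{thm:alow}
For $1\le N\le T$ and $d_1\ge N$, there is an instance satisfying Assumptions \ref{a1}--\ref{a3}, with $V_T=2c_0(N-1)$, on which every hypergradient-based algorithm has $\Reg(T)\ge c_0^2N=\Omega(1+V_T)$.
\end{theorem}

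\begin{remark}
Since $T\log(1+H_{2,T}/T)\le H_{2,T}$, Theorem \ref{thm:a} contains \cite[Theorem 3.1]{jwc}. For $\delta=T^{-1/2}$ it gives $\I_T=O(T\log T)$ whenever $H_{2,T}$ is polynomial in $T$. The original bound gives this when $H_{2,T}=O(T\log T)$.
\end{remark}

\section{Online Bilevel Optimization with Window-Averaged Local Regret}\label{sec:win}

\subsection{Definition of the Window-Averaged Regret}

\begin{definition}[\cite{jwc}]
Let $1\le w\le T$, $0<\eta\le1$ and $W=\sum_{i=0}^{w-1}\eta^i$. For $a\in\{f,g,p,q,h\}$ put $\hat a_t=W^{-1}\sum_{i=0}^{w-1}\eta^ia_{t-i}$. Let $y^*_{t,w}$ and $F_{t,w}$ be given by \eqref{eq:obo} for the pair $(\hat f_t,\hat g_t)$. Then
\[
\Reg_w(T)=\sum_{t=1}^T\|\G(x_t,\nabla F_{t,w}(x_t))\|^2.
\]
\end{definition}

For $t\le0$ we take $f_t=0$. The functions $g_t$ with $t\le0$ are left unspecified in \cite{jwc}, whose proof uses that every $\hat g_t$ is $\mu$-strongly convex. We allow any choice obeying the assumptions, for instance $g_t=g_1$. Each averaged pair then satisfies Assumptions \ref{a1} and \ref{a2}. By linearity, its maps $p,q,h$ are exactly $\hat p_t,\hat q_t,\hat h_t$.

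\subsection{The Window-Averaged Optimizer}

A \emph{sweep} for a pair $(f,g)$ sends $z=(x,y,v)$ to $z^+=(x^+,y^+,v^+)$, where
\[
y^+=y-\tfrac1Lp(x,y),\qquad v^+=v-\tfrac1Lq(x,y^+,v),\qquad x^+=\Proj_\X\big(x-\gamma h(x,y^+,v^+)\big).
\]
This sequential order is the one in the pseudocode of \cite{jwc}. The analysis there uses the simultaneous order, in which $p,q,h$ are all evaluated at $z$. Our proof covers both. The stopping test in round $t$ is
\begin{equation}\label{eq:test}
\|\G(x,\hat h_t(z))\|^2+\kappa_F\|\hat p_t(z)\|^2+8\kappa^2\|\hat q_t(z)\|^2\le\delta^2/W^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{WOBO \cite{jwc}}\label{alg:w}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Play $(x_t,y_t)$ and observe $(f_t,g_t)$.
\STATE Starting at $z_t=(x_t,y_t,v_t)$, apply a sweep for $(\hat f_t,\hat g_t)$ and repeat until \eqref{eq:test} holds. Call the result $z_{t+1}$.
\ENDFOR
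\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:w}
Suppose Assumptions \ref{a1}--\ref{a4} hold. Let $\delta>0$ and
\begin{equation}\label{eq:step}
0<\gamma\le\frac1{18\kappa^3\ell}=\frac1{36\kappa^2LL_v}.
\end{equation}
Then Algorithm \ref{alg:w} has $\Reg_w(T)=O(T/W^2)$, and its total number of sweeps is $\I_T=O(WT)$.
\end{theorem}

\begin{theorem}\label{thm:wlow}
For $d_1\ge T$, there is an instance satisfying Assumptions \ref{a1}--\ref{a4} on which every hypergradient-based algorithm has $\Reg_w(T)\ge c_0^2T/W^2$.
\end{theorem}

\begin{remark}\label{rem}
Theorem \ref{thm:w} differs from the wording of \cite[Theorem 4.2]{jwc} in two places. In both, the literal wording would allow an infinite loop.

(i) The test is printed there with $\|\hat h_t\|$ as its first term, although the proof uses the gradient mapping, as in \eqref{eq:test}. The two agree when $\X=\mathbb R^{d_1}$. For $f=x$, $g=y^2/2$, $\X=[0,1]$ and $w=1$ we have $h\equiv1$, so the printed test is never met if $\delta<1$.

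(ii) The printed step-size condition is
\begin{equation}\label{eq:printed}
\gamma\le\min\Big\{\frac1{4L_F},\ \frac1{456\kappa^4LL_v\sqrt{\kappa_F}}\Big\}.
\end{equation}
It implies \eqref{eq:step} whenever $\kappa_F\ge1/144$, and in particular under the normalization $L_{f,1}\ge\mu$, which can always be arranged by enlarging $L_{f,1}$. Without any normalization, the proof in \cite{jwc} needs $1024\kappa^8L^2L_v^2\gamma^2\le1/4$, and this also implies \eqref{eq:step}. So we cover every step size that the original proof supports. For very small $\kappa_F$, condition \eqref{eq:printed} does not ensure termination; see Appendix \ref{app:ex}.
\end{remark}

\section{Conclusion and Discussion}

Both optimal regret bounds rest on two facts about a single bilevel problem: $r$ bounds the hypergradient error, and an inexact projected step decreases $F$ up to the square of that error. For AOBO it remains only to add up the errors. For WOBO one also uses that $r$ contracts and that residuals commute with averaging. The argument relies on exact oracles and on strong convexity of the inner problem, and we have not tried to relax either.

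\appendix

\section{Proofs of Section \ref{sec:std} under Standard Local Regret}

\subsection{Preliminary Lemmas}

Fix a pair $(f,g)$ satisfying Assumptions \ref{a1} and \ref{a2}. Given $x\in\X$, abbreviate $y^*=y^*(x)$ and $v^*=v^*(x)$. By (F1), fact (F3) applies to $v^*$.

\begin{lemma}\label{lem:cert}
For every $z=(x,y,v)$ we have $\|h(z)-\nabla F(x)\|\le r(z)$.
\end{lemma}
\begin{proof}
Since $q(x,y^*,v^*)=0$, facts (F1) and (F3) give
\[
\mu\|v-v^*\|\le\|q(x,y,v)-q(x,y,v^*)\|\le\|q(z)\|+\ell\|y-y^*\|.
\]
Changing first $v$ to $v^*$ and then $y$ to $y^*$, we get
\[
\|h(z)-h(x,y^*,v^*)\|\le L\|v-v^*\|+\ell\|y-y^*\|\le\kappa\|q(z)\|+(1+\kappa)\ell\|y-y^*\|.
\]
Finally $1+\kappa\le2\kappa$, and $\|y-y^*\|\le\|p(z)\|/\mu$ by (F2).
\end{proof}

\begin{lemma}\label{lem:desc}
Let $\gamma\le1/(2L_F)$, $u\in\mathbb R^{d_1}$, $x^+=\Proj_\X(x-\gamma u)$ and $G=\G(x,\nabla F(x))$. Then
\[
\frac2\gamma\big(F(x^+)-F(x)\big)\le-\|G\|^2+\|u-\nabla F(x)\|^2 .
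\]
\end{lemma}
\begin{proof}
Keep $v^*$ fixed and put $\Lambda=f-\ip{v^*}{p}$. Then $F(x')=\Lambda(x',y^*(x'))$ for every $x'\in\X$. The partial gradients of $\Lambda$ are $h(\cdot,\cdot,v^*)$ and $-q(\cdot,\cdot,v^*)$. Each is $\ell$-Lipschitz, and at $(x,y^*)$ they equal $a:=h(x,y^*,v^*)$ and $0$. By (F2), $\|y^*(x')-y^*\|\le\|p(x',y^*)\|/\mu\le\kappa\|x'-x\|$. Taylor's formula for $\Lambda$ therefore gives
\begin{equation}\label{eq:taylor}
|F(x')-F(x)-\ip{a}{x'-x}|\le\frac\ell2\big(\|x'-x\|+\|y^*(x')-y^*\|\big)^2\le L_F\|x'-x\|^2 .
\end{equation}
So $a=\nabla F(x)$. Writing $x^+=x-\gamma U$, we obtain $\frac2\gamma(F(x^+)-F(x))\le\|U\|^2-2\ip aU$.

The optimality condition for the projection $x-\gamma G$, tested at $x$, is $\ip aG\ge\|G\|^2$. The one for $x-\gamma U$, tested at $x-\gamma G$, is $\ip u{U-G}\ge\ip U{U-G}$. Hence
\begin{align*}
2\ip aU&=2\ip aG+2\ip u{U-G}+2\ip{a-u}{U-G}\\
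&\ge2\|G\|^2+2\ip U{U-G}-\|U-G\|^2-\|a-u\|^2\\
&=\|G\|^2+\|U\|^2-\|a-u\|^2.\qedhere
\end{align*}
\end{proof}

We also record the effect of a $y$-step. With $p=p(x,y)$ we have $p(x,y-\alpha p)=(I-\alpha\bar A)p$, where $\bar A$ is the mean of $A$ along the step. By (F1),
\begin{equation}\label{eq:ystep}
\|p(x,y-\alpha p)\|\le(1-\alpha\mu)\|p\|\qquad(0<\alpha\le1/L).
\end{equation}

\subsection{Proof of Theorem \ref{thm:a}}

\textbf{Regret.} Each $y$-loop ends, by \eqref{eq:ystep}, and $\|v_t\|\le\bar R$ for all $t$. Let $v^\circ\in\mathcal V$ be the zero of $q_t(x_t,y_{t+1},\cdot)$. The $v$-step is a $(1-\beta\mu)$-contraction that fixes $v^\circ$, so $\|v_{t+1}-v^\circ\|\le2\bar R/T$. Lemma \ref{lem:cert} at $(x_t,y_{t+1},v^\circ)$, together with $\|B\|\le L$, yields
\[
\|h_t(x_t,y_{t+1},v_{t+1})-\nabla F_t(x_t)\|\le\varepsilon:=\frac{2\kappa\ell\delta}{\mu}+\frac{2L\bar R}{T}.
\]
Summing Lemma \ref{lem:desc} over the rounds gives
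\[
\Reg(T)\le\frac2\gamma\Big(F_1(x_1)-F_T(x_{T+1})+\sum_{t=2}^T\big(F_t(x_t)-F_{t-1}(x_t)\big)\Big)+T\varepsilon^2\le\frac{4Q+2V_T}{\gamma}+T\varepsilon^2 .
\]
The stated bound follows from $(a+b)^2\le2a^2+2b^2$.

\medskip\noindent
\textbf{Iterations.} Put $P_t=\|p_t(x_t,y_t)\|$. By \eqref{eq:ystep}, round $t$ uses at most $1+(\alpha\mu)^{-1}\ln(1+P_t/\delta)$ steps. For $t\ge2$, put $\Delta_t=\|y_t^*(x_t)-y_{t-1}^*(x_t)\|$. Fact (F2) and the stopping rule of round $t-1$ give
\[
P_t\le L\|y_t-y_{t-1}^*(x_t)\|+L\Delta_t\le\kappa\|p_{t-1}(x_t,y_t)\|+L\Delta_t\le\kappa\big(\delta+L\|x_t-x_{t-1}\|\big)+L\Delta_t .
\]
By (F1), $\|x_t-x_{t-1}\|\le\gamma(L_{f,0}+L\bar R)$. Thus $1+P_t/\delta=O\big((2+\delta^{-1})(1+\Delta_t^2)\big)$, and this also holds for $t=1$ with $\Delta_1=0$. By concavity, $\sum_t\ln(1+\Delta_t^2)\le T\ln(1+H_{2,T}/T)$, which gives the bound on $\I_T$. \qed

\subsection{Proof of Theorem \ref{thm:alow}}\label{app:low}

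As in \cite{guan,jwc}, each change of the objective brings in a new coordinate. Take
\[
\X=\mathbb R^{d_1},\qquad g_t(x,y)=\frac\mu2\|y\|^2,\qquad f_t(x,y)=c_0\sin\big([x]_{\min\{t,N\}}\big).
\]
All four assumptions hold, and $V_T=2c_0(N-1)$. Since $\nabla^2_{xy}g_t=0$, Definition \ref{def:class} forces $[x_t]_t=0$ for $t\le N$. Each of these rounds contributes $c_0^2$ to the regret. \qed

\section{Proofs of Section \ref{sec:win} under Window-Averaged Local Regret}

\subsection{Preliminary Lemmas}

In either order, a sweep has $v^+=(I-A/L)v+\nabla_yf/L$. Therefore
\begin{equation}\label{eq:ball}
\|v^+\|-R\le(1-1/\kappa)(\|v\|-R).
\end{equation}
In particular $\|v\|\le\bar R$ throughout Algorithm \ref{alg:w}, and the condition $\|v\|\le2R$ persists once it holds.

\begin{lemma}\label{lem:sweep}
Let $(f,g)$ satisfy Assumptions \ref{a1} and \ref{a2}, let \eqref{eq:step} hold, and put
\[
\Psi(z)=\frac2\gamma F(x)+6\kappa\,r(z)^2,\qquad G=\G(x,\nabla F(x)).
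\]
If $\|v\|\le2R$, a sweep in either order satisfies $\Psi(z^+)\le\Psi(z)-\frac12\|G\|^2-r(z)^2$.
\end{lemma}
\begin{proof}
Write $p,q,r$ for the values at $z$. The $v$-step multiplies the current $q$-residual by $I-A/L$ and does not affect $p$. The $y$-step contracts $p$ by \eqref{eq:ystep}, and changes the $q$-residual by at most $\ell\|p\|/L$ by (F3). The simultaneous order amounts to taking the $v$-step first. In both orders,
\[
r(x,y^+,v^+)\le\Big(1-\frac1\kappa\Big)r+\frac\ell\mu\|p\|\le\Big(1-\frac1{2\kappa}\Big)r .
\]
By Lemma \ref{lem:cert}, the direction used in the $x$-step is thus within $r$ of $\nabla F(x)$. Hence $\|x^+-x\|\le\gamma(\|G\|+r)$. By (F2) and (F3), the function $r(\cdot,y^+,v^+)$ is Lipschitz with constant $\kappa(2\kappa+1)\ell\le3\kappa^2\ell$. Since $3\kappa^2\ell\gamma\le1/(6\kappa)$,
\[
r(z^+)\le\Big(1-\frac1{2\kappa}\Big)r+\frac{\|G\|+r}{6\kappa}=\Big(1-\frac1{3\kappa}\Big)r+\frac1{3\kappa}\cdot\frac{\|G\|}2 .
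\]
The right side is a convex combination, so convexity of the square gives
\[
6\kappa\big(r(z^+)^2-r^2\big)\le-2r^2+\tfrac12\|G\|^2 .
\]
Lemma \ref{lem:desc} applies because $18\kappa^3\ell\ge2L_F$, and gives $\frac2\gamma(F(x^+)-F(x))\le-\|G\|^2+r^2$. Add the two inequalities.
\end{proof}

From now on, $r_t$, $\Psi_t$ and $G_t(x)=\G(x,\nabla F_{t,w}(x))$ refer to the averaged pair $(\hat f_t,\hat g_t)$.

\begin{lemma}\label{lem:window}
Under Assumptions \ref{a1}--\ref{a4}, we have $|F_{t,w}|\le Q+\kappa DL_{f,0}$. Moreover, suppose that $t\ge2$, that $\|v\|\le\bar R$, and that $z=(x,y,v)$ passes the test of round $t-1$. Then
\[
\|G_t(x)\|+r_t(z)+|F_{t,w}(x)-F_{t-1,w}(x)|=O(1/W).
\]
\end{lemma}
\begin{proof}
Assumption \ref{a4} gives $\|p_i(x,y_s^*(x))\|\le LD$ for all $i$ and $s$. The same bound holds for every average $\hat p_j$. By (F2), for all $y$,
\begin{equation}\label{eq:near}
\|y-y_s^*(x)\|\le\|\hat p_j(x,y)\|/\mu+\kappa D .
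\end{equation}
Taking $j=t$ and $y=y_{t,w}^*(x)$ gives $|f_s(x,y)|\le Q+\kappa DL_{f,0}$ for all $s$, which proves the first claim.

At the given point $z$, inequality \eqref{eq:near} with $j=t-1$ gives $\|y-y_s^*(x)\|=O(1)$. By Assumption \ref{a3}, (F1) and (F2), the values of $f_s,p_s,q_s,h_s$ at $z$ are then $O(1)$, uniformly in $s$. The weight vectors of two consecutive windows differ in $\ell_1$-norm by
\[
\frac1W\Big(1+\sum_{i=1}^{w-1}(\eta^{i-1}-\eta^i)+\eta^{w-1}\Big)=\frac2W .
\]
So each of $\hat f,\hat p,\hat q,\hat h$ changes by $O(1/W)$ at $z$ from round $t-1$ to round $t$. By the test, the vectors $\G(x,\hat h_j(z))$, $\hat p_j(z)$ and $\hat q_j(z)$ are $O(1/W)$ for $j=t-1$, and hence also for $j=t$. This bounds $r_t(z)$, and Lemma \ref{lem:cert} then bounds $\|G_t(x)\|\le\|\G(x,\hat h_t(z))\|+r_t(z)$. Finally, (F2) gives $|F_{j,w}(x)-\hat f_j(x,y)|\le R\|\hat p_j(z)\|=O(1/W)$ for both values of $j$, which bounds the last term.
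\end{proof}

\subsection{Proof of Theorem \ref{thm:w}}

\textbf{Iterations.} Suppose first that $\|v_1\|\le2R$. By \eqref{eq:ball}, Lemma \ref{lem:sweep} applies to every sweep, so $\Psi_t$ never increases during round $t$. By \eqref{eq:r} and Lemma \ref{lem:cert}, the left side of \eqref{eq:test} is $O(\|G_t(x)\|^2+r_t(z)^2)$. Every sweep of round $t$ except the first starts at a point that fails the test. It therefore lowers $\Psi_t$ by at least $c/W^2$, for a constant $c>0$. Lemma \ref{lem:window} bounds $\Psi_t$ from below, so every round ends. The same lemma gives $\Psi_t(z_t)-\Psi_{t-1}(z_t)\le O(1/W)$ for $t\ge2$. Also $\Psi_1(z_1)=O(1)$, because $\|\hat p_1(z_1)\|\le L(\|y_1-y_1^*(x_1)\|+D)$. Thus
\begin{equation}\label{eq:count}
\frac c{W^2}(\I_T-T)\le\Psi_1(z_1)-\Psi_T(z_{T+1})+\sum_{t=2}^T\big(\Psi_t(z_t)-\Psi_{t-1}(z_t)\big)\le O\Big(1+\frac TW\Big).
\end{equation}
Since $1\le W\le T$, we conclude that $\I_T=O(WT)$.

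For general $v_1$, inequality \eqref{eq:ball} shows that only the first $O(1)$ sweeps of the whole run can start with $\|v\|>2R$. Each round starts with $\|\hat p_t\|=O(1)$. A sweep raises $\|\hat p_t\|$ by at most $L\|x^+-x\|\le L\gamma(L_{f,0}+L\bar R)$, while $\hat q_t$ and $F_{t,w}$ are always $O(1)$. Hence $\Psi_t=O(1)$ before and after each of these exceptional sweeps. Every round still ends, and \eqref{eq:count} changes only by an additive $O(1)$.

\medskip\noindent
\textbf{Regret.} For $t\ge2$, Lemma \ref{lem:window} gives $\|G_t(x_t)\|=O(1/W)$. For $t=1$, the function $\hat f_1=f_1/W$ is $(L_{f,0}/W)$-Lipschitz, so (F1) gives $\|G_1(x_1)\|\le\|\nabla F_{1,w}(x_1)\|\le(1+\kappa)L_{f,0}/W$. Squaring and summing yields $\Reg_w(T)=O(T/W^2)$. \qed

\subsection{Proof of Theorem \ref{thm:wlow}}

Use the instance of Appendix \ref{app:low} with $N=T$. In the window ending at $t$, only $f_t$ depends on coordinate $t$, and $[x_t]_t=0$. So coordinate $t$ of $\nabla F_{t,w}(x_t)$ equals $c_0/W$ in every round. \qed

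\subsection{The Example in Remark \ref{rem}}\label{app:ex}

This example is not used in the proofs above. Take $T=w=1$, $\X=[-1,1]$, $g(x,y)=y^2/2-50xy$ and $f(x,y)=\lambda\phi(y)$, where $\lambda>0$ and $\phi'=\Proj_{[-1,1]}$. The assumptions hold with $\mu=1$, $L=100$, $L_{f,0}=L_{f,1}=\lambda$ and $L_{g,2}=0$. Let
\[
\gamma=4(99^{-2}-100^{-2})/\lambda .
\]
Then $\gamma<1/(4\cdot101^2\lambda)=1/(4L_F)$. The second bound in \eqref{eq:printed} is a constant multiple of $\lambda^{-2}$, so \eqref{eq:printed} holds for small $\lambda$.

Near the origin the sequential sweep is linear. With $a=0.99$ it reads
\[
y^+=ay+x/2,\qquad v^+=av+\lambda y^+/100,\qquad x^+=x-50\gamma v^+ .
\]
Its characteristic polynomial is
\[
(\zeta-1)(\zeta-a)^2+\tfrac14\gamma\lambda\zeta^2=(\zeta-a^2)\big(\zeta^2-(2-99^{-2})\zeta+1\big).
\]
The quadratic factor has two non-real roots of modulus one. An orbit starting at a small nonzero point of the corresponding invariant plane stays on an ellipse around the origin. On that ellipse $\G(x,h)=h$, and $(h,p,q)=(50v,\ y-50x,\ v-\lambda y)$ is bounded away from zero. For small $\delta$, the test \eqref{eq:test} is therefore never met.

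\end{document}
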